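\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Risk}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{On minimax rates when the link condition fails\\ in finitely many directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Rei\ss\ derived the minimax rate for nonparametric instrumental regression from a two-sided link condition, and suggested that its lower half need only hold modulo a finite-dimensional space. We determine the minimax risk under this relaxed condition, up to constants, for a known design and a Sobolev-type ellipsoid with bounded reduced forms. For a uniform regressor on the $d$-torus and smoothness $r>d/2$, we then ask which regular rates slower than the classical one occur. If two directions are missing, all of them occur, even with a complete instrument. If one direction is missing, $L^p$-completeness restricts the rate through a series test, which is sharp in the Hilbert--Schmidt case. For polynomial ill-posedness of degree $a>d/2$, one missing direction permits a slower power of $n$ exactly when $p>2+4r/(2a+d)$, and under bounded completeness the slowest power is $n^{-(2r-d)/(2r+2a)}$. We also give conditions under which the operator need not be known, find the optimal rate in the non-periodic example of Chen and Rei\ss, and exhibit additive first stages whose rate is set by a complex zero of a characteristic function.
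\end{abstract}

\noindent KEY WORDS: Nonparametric instrumental regression; Link condition; Bounded completeness; Minimax lower bound; Hilbert scale.

\section{Introduction}

Work on nonparametric instrumental variables (NPIV) regression uses two kinds of assumptions on the conditional expectation operator $K$. Identification rests on completeness, that is, on injectivity of $K$ over integrable, square integrable or bounded functions; see Newey and Powell (2003), Blundell, Chen and Kristensen (2007), D'Haultf{\oe}uille (2011) and Andrews (2017). Rates rest on quantitative conditions. Hall and Horowitz (2005) measure smoothness in the singular basis of $K$. Chen and Rei\ss\ (2007), henceforth CR, allow an independently chosen smoothness scale and tie $K$ to it by a link condition and a reverse link condition. Related conditions underlie the optimal rates of Johannes and Schwarz (2010), Chen and Christensen (2018) and Meunier, Li, Christensen and Gretton (2024). Han, Lane and Sokullu (2026) work in the singular basis and let the singular values drift with the sample size.

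CR observe that the reverse link condition can fail for a reason as simple as a boundary condition. In their Subsection 4.1 they propose to require it only modulo a finite-dimensional space, and sketch an estimator for one missing basis function. In their Subsection 6.1 they apply the idea to circular convolution of degree $a\ge1/2$ and obtain a rate of about $n^{-1/(2a+1)}$ for smooth non-periodic functions. To our knowledge the minimax rate under the relaxed condition has not been determined. Weakening the link function does not help, because an operator with one missing direction satisfies no reverse link condition in the given scale.

This paper determines how far the relaxation can go. In Section 2 we show that it amounts to $K$ annihilating a finite-dimensional space $Z$ of generalized functions, whose dimension we call the defect. Section 3 gives a lower bound $\delta_n+\Delta_n$, where $\delta_n$ is the rate of CR and $\Delta_n$ is an explicit measure of how smooth the elements of $Z$ appear at sample size $n$. In Section 4 we attain this bound when the design is known. We then state our main result, Theorem \ref{thm-main}, for periodic Sobolev classes. With defect two, completeness says nothing about the rate. With defect one it does, and bounded completeness is polynomially weaker than $L^2$-completeness in the mildly ill-posed Hilbert--Schmidt case. Section 5 treats an unknown operator under additional conditions. Section 6 solves the example of CR, where the defect costs nothing, and an additive model, where a null function costs a power of $n$. Section 7 concludes. Proofs are in the Appendix.

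Several ideas come from more abstract settings. We estimate the missing functionals by the modulus of continuity argument of Donoho (1994), in the spirit of the regularized weights proposed by CR. Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024) describe minimax risks over ellipsoids for general linear observations by matrix optimization problems. Our classification needs the explicit formula that a finite defect makes possible. The contrast between defects one and two resembles the one found by Khintchine (1926) in Diophantine approximation, where irrational singular vectors first appear in dimension two. Noise in the operator is studied by Hoffmann and Rei\ss\ (2008), among others, and location families that are boundedly complete but incomplete go back to Mattner (1993).

\section{The models and the relaxed link condition}

In the NPIV model we observe $n$ independent copies of $(X,Y,W)$ with
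\[ Y=h(X)+U,\qquad \E[U\,|\,W]=0. \]
The law of $(X,W)$ is called the \emph{design}. It determines the operator $K:L^2_X\to L^2_W$, $Kh=\E[h(X)\,|\,W]$. In the associated nonparametric indirect regression (NPIR) model the design is known, and we observe $n$ copies of $(Y,W)$ with
\[ Y=(Kh)(W)+V,\qquad V\sim N(0,1)\text{ independent of }W. \]
For a class $\mathcal H$ of structure functions, the NPIR minimax risk is
\[ \Risk_n=\inf_{\hat h}\sup_{h\in\mathcal H}\E\norm{\hat h-h}_X^2 . \]
By Lemma 3.4 of CR, $\Risk_n$ is also a lower bound in any NPIV model that contains this design and the errors $U=Kh(W)-h(X)+V$ with $V$ independent of $(X,W)$. We write $\lesssim$ and $\asymp$ for inequality and equality up to constants not depending on $n$.

\subsection{Regularity conditions}

Let $(u_k)_{k\ge1}$ be an orthonormal basis of $L^2_X$ and let $Bu_k=\nu_ku_k$, where $0<\nu_k\uparrow\infty$. We identify $h$ with its coefficient sequence $(h_k)$. Except in Section 6, the class is
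\[ \mathcal H=H^r_R=\{h:\norm h_r\le R\},\qquad \norm h_r^2=\sum_k\nu_k^{2r}h_k^2,\qquad r,R>0. \]
Let $\phi:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing. Put $\phi_k=\phi(\nu_k^{-2})$ and $\Phi=\phi(B^{-2})^{1/2}$. For any sequence $z$, square summable or not, let $\Phi z=(\phi_k^{1/2}z_k)$ and $\norm z_\phi^2=\sum_k\phi_kz_k^2$. The following three assumptions are taken from CR.

\begin{assumption}[link condition]\label{a-link}
$\norm{Kh}_W\le M\norm h_\phi$ for all $h\in L^2_X$.
\end{assumption}

\begin{assumption}[relaxed reverse link condition]\label{a-relax}
$\ran\Phi\subseteq\ran K^*+L$ for a finite-dimensional space $L\subseteq L^2_X$.
\end{assumption}

\begin{assumption}[bounded reduced form]\label{a-bdd}
$\sup_{h\in H^r_R}\norm{Kh}_\infty<\infty$.
\end{assumption}

Recall that $\ran K^*=\ran(K^*K)^{1/2}$. The usual reverse link condition is the case $L=\{0\}$.

\begin{example}[periodic setting]\label{ex-per}
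Let $X$ be uniform on $\T^d=(\R/2\pi\mathbb Z)^d$, let $(u_k)$ be the real trigonometric basis and let $B=(I-\nabla^2)^{1/2}$, so that $\nu_k\asymp k^{1/d}$. Let $r>d/2$. Then $H^r_R$ is a uniformly bounded Sobolev ball, and Assumption \ref{a-bdd} holds. For $a>0$ we consider two cases.

(1) Mildly ill-posed case: $\phi(x^{-2})=x^{-2a}$.

(2) Severely ill-posed case: $\phi(x^{-2})=\exp(-x^a)$.
\end{example}

\subsection{The generalized null space}

\begin{lemma}\label{lem-null}
Assumptions \ref{a-link} and \ref{a-relax} hold if and only if there are $c>0$ and a finite-dimensional space $Z$ of sequences with finite norm $\norm{\cdot}_\phi$ such that
\begin{equation}\label{eq-dist}
c\min_{z\in Z}\norm{h-z}_\phi\le\norm{Kh}_W\le M\min_{z\in Z}\norm{h-z}_\phi\qquad\text{for all }h\in L^2_X .
\end{equation}
The space $Z$ is unique, and $\ell=\dim Z$ is the smallest possible dimension of $L$.
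\end{lemma}

We call $\ell$ the \emph{defect} of the design. Whenever we speak of a defect, Assumptions \ref{a-link} and \ref{a-relax} are understood to hold. The kernel of $K$ is $Z\cap L^2_X$, so an injective operator can have positive defect.

\begin{remark}
By \eqref{eq-dist} and the min-max principle, the $k$-th singular value of $K$ lies between $c\phi_{k+\ell}^{1/2}$ and $M\phi_k^{1/2}$. A finite defect therefore leaves the degree of ill-posedness unchanged. On the other hand, the truncations $h^{(m)}$ of a nonzero $z\in Z$ satisfy $\norm{Kh^{(m)}}_W\to0$ while retaining a fixed nonzero coefficient. Hence, if $\ell\ge1$, the inequality $\norm{Kh}_W\gtrsim\norm h_{\tilde\phi}$ fails for every positive function $\tilde\phi$.
\end{remark}

\section{The lower bound}

We write the classical rate as
\[ \delta_n=\min_{m\ge0}\Big\{\nu_{m+1}^{-2r}+\frac1n\sum_{k\le m}\phi_k^{-1}\Big\}. \]
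Let $N_n$ be the solution of $N^{2r}=n\phi(N^{-2})$. Thus $\nu_k\le N_n$ exactly when $\nu_k^{2r}\le n\phi_k$. Define
\begin{equation}\label{eq-Delta}
Q_n(z)=\sum_k\min\{\nu_k^{2r},n\phi_k\}\,z_k^2,\qquad
\Delta_n=\max_{z\in Z\setminus\{0\}}\frac{\sum_{\nu_k\le N_n}z_k^2}{Q_n(z)},
\end{equation}
with $\Delta_n=0$ if $\ell=0$. In the periodic setting,
\begin{align*}
&\delta_n\asymp n^{-2r/(2r+2a+d)},&&N_n=n^{1/(2r+2a)}&&\text{in case (1),}\\
&\delta_n\asymp(\log n)^{-2r/a},&&N_n\asymp(\log n)^{1/a}&&\text{in case (2).}
\end{align*}

\begin{theorem}\label{thm-lb}
Under Assumptions \ref{a-link} and \ref{a-relax}, $\Risk_n\ge c_1(\delta_n+\Delta_n)$ for all $n$, where $c_1>0$ depends only on $M$ and $R$.
\end{theorem}

The term $\delta_n$ is essentially the bound of CR. The second term has a different origin. The data cannot distinguish $h$ from $h+z$, so only the smoothness of $h$ can exclude a multiple of $z$. It does so poorly when $z$ itself looks smooth up to frequency $N_n$.

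\section{An upper bound for the NPIR model}

An operator $S:L^2_W\to\operatorname{span}\{u_1,\dots,u_m\}$ defines the linear estimator
\[ \hat h_S=\sum_{k\le m}\Big(\frac1n\sum_{i=1}^nY_i\,(S^*u_k)(W_i)\Big)u_k . \]
We denote the Hilbert--Schmidt norm by $\norm\cdot_{HS}$.

\begin{theorem}\label{thm-ub}
Under Assumptions \ref{a-link} and \ref{a-relax} there is, for every $n$, such an operator $S$ with
\begin{equation}\label{eq-S}
\sup_{h\in H^r_R}\norm{SKh-h}_X^2+n^{-1}\norm S_{HS}^2\le C(\delta_n+\Delta_n),
\end{equation}
where $C$ depends only on $c$, $\ell$ and $R$. If Assumption \ref{a-bdd} also holds, then $\hat h_S$ is rate-optimal and
\[ \Risk_n\asymp\delta_n+\Delta_n . \]
\end{theorem}

In particular, the rate of CR survives the relaxation if and only if $\Delta_n\lesssim\delta_n$.

\subsection{Completeness and the rates that occur}

We now work in the periodic setting. A design is \emph{$L^p$-complete} if $g\in L^p_X$ and $\E[g(X)\,|\,W]=0$ imply $g=0$. The cases $p=1$ and $p=\infty$ are called \emph{complete} and \emph{boundedly complete}. The condition becomes weaker as $p$ grows.

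\begin{definition}\label{def-slow}
A \emph{regular slow rate} is a sequence $1/t(N_n)$, where $t:[1,\infty)\to(0,\infty)$ is nondecreasing and unbounded, $t(x)/x^{2r}$ is nonincreasing, and $t(N_n)\delta_n\to0$.
\end{definition}

The function $t$ may grow arbitrarily slowly. In case (1), every negative power of $n$ that is slower than $\delta_n$ is a regular slow rate. For $2\le p\le\infty$ put $s_p=d/2-d/p$, and consider the series
\begin{equation}\label{eq-test}
\sum_{j\ge0}\Big(\frac{t(2^j)}{4^{j(r-s_p)}}\Big)^{\bar p/2},\qquad
\bar p=\begin{cases}p,&p<\infty,\\ 1,&p=\infty.\end{cases}
\end{equation}

\begin{theorem}\label{thm-main}
Consider either case of the periodic setting. Let $1/t(N_n)$ be a regular slow rate and let $2\le p\le\infty$.
\begin{itemize}
\item[(i)] If \eqref{eq-test} converges, then every $L^p$-complete design with defect one satisfies $\liminf_nt(N_n)\Risk_n=0$.
\item[(ii)] If \eqref{eq-test} diverges, and if $a>d/2$ in case (1), then some $L^p$-complete design with defect one satisfies $\Risk_n\asymp1/t(N_n)$.
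\item[(iii)] Whether or not \eqref{eq-test} converges, some complete design with defect two satisfies $\Risk_n\asymp1/t(N_n)$, and some complete design with defect one satisfies $\limsup_nt(N_n)\Risk_n>0$.
\end{itemize}
The designs in (ii) and (iii) do not depend on $n$. In them, $W$ is uniform on $\T^d$, the joint density is at least $1/2$, and $K$ differs from a convolution by an operator whose rank is the defect.
\end{theorem}

The restriction $a>d/2$ says that $K$ is Hilbert--Schmidt. The last claim in (iii) shows that the $\liminf$ in (i) cannot be replaced by a limit. Taking $t(x)=x^{2(r-s)}$, or $t(x)=x^{2r}/\log^\beta(C+x)$ with $C$ large, gives the following consequence.

\begin{corollary}
In the periodic setting, consider the $L^p$-complete designs with defect one, where $2\le p\le\infty$.

(1) Mildly ill-posed case with $a>d/2$: for $0<\gamma<2r/(2r+2a+d)$, the rate $\Risk_n\asymp n^{-\gamma}$ occurs if and only if $\gamma\ge(r-s_p)/(r+a)$. Such a $\gamma$ exists if and only if
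\[ p>2+\frac{4r}{2a+d}. \]
Under bounded completeness the smallest one is $(2r-d)/(2r+2a)$.

(2) Severely ill-posed case: for $0<s<r$, the rate $(\log n)^{-2(r-s)/a}$ occurs if and only if $s\le s_p$. For $p=2$ and $\beta>0$, the rate $(\log n)^{-2r/a}(\log\log n)^\beta$ occurs if and only if $\beta\le1$.
\end{corollary}

For instance, let $r=a=d=1$, so that $\delta_n\asymp n^{-2/5}$, and suppose that $\Risk_n\asymp n^{-\gamma}$ with $\gamma>0$. With defect one, $L^2$-completeness forces $\gamma=2/5$, whereas bounded completeness only forces $\gamma\ge1/4$. With defect two, every $\gamma\in(0,2/5)$ occurs for a complete design. In all these designs the singular values are of order $1/k$.

The reason for the difference is as follows. A single null function that looks smooth at every scale is smooth, which completeness forbids. Two null functions can take turns. One looks smooth over a range of scales while the other accumulates the roughness that keeps it out of $L^1$.

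\section{An upper bound for the NPIV model}

The estimator $\hat h_S$ uses $K$ and $Z$. We now give an estimator that uses neither. We remain in the periodic setting and write $P_D$ for the orthogonal projection onto $\operatorname{span}\{u_k:\nu_k\le D\}$.

\begin{assumption}\label{a-iv}
$W$ is uniform on $\T^d$ and $\E[U^2\,|\,W]\le\sigma^2$. For some known $a_1\in(0,a]$, $\norm{(I-P_D)K}\lesssim D^{-a_1}$ for all $D\ge1$.
\end{assumption}

The designs constructed for Theorem \ref{thm-main} satisfy the last condition for every $a_1<a$.

Put $D=n^{1/(2a_1+d)}$ and $\kappa=D^{-a_1}\log n$. Split the sample into folds $0,\dots,q$ of size $\lfloor n/(q+1)\rfloor$, and write $\hat\E_i$ for the average over fold $i$. Let $\hat K$ have matrix entries $\hat\E_0[u_j(W)u_k(X)]$ for $\nu_j,\nu_k\le D$, and zero entries otherwise. Start from $\hat h_0=0$ and $\rho_0=R$. For $i=1,\dots,q$, choose $S_i$ to minimize
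\[ \Lambda_i(S)=\sup\big\{\norm{S\hat Kg-g}_X:\norm g_r\le2R,\ \norm g_X\le\rho_{i-1}\big\}+\norm S_{HS}\,(\kappa\rho_{i-1}+n^{-1/2}) \]
to within $1/n$, over the countable set of operators given by finite rational matrices. Set $\rho_i=\Lambda_i(S_i)\log n$, and let $\hat h_i$ be the $L^2_X$-projection onto $H^r_R$ of
\[ \hat h_{i-1}+S_i\hat y_i,\qquad \hat y_i=\sum_{\nu_j\le D}\hat\E_i\big[(Y-\hat h_{i-1}(X))u_j(W)\big]u_j . \]

\begin{theorem}\label{thm-iv}
In the periodic setting, let Assumptions \ref{a-link}, \ref{a-relax} and \ref{a-iv} hold, and let $\Risk_n$ be the NPIR minimax risk of the true design. Then $\norm{\hat h_q-h}_X^2=O_P(\Risk_n)$, uniformly over $h\in H^r_R$ and the error laws, in each of the following situations.

(1) Mildly ill-posed case: $\Risk_n\lesssim n^{-d/(2a_1+d)-2\epsilon}$ for some $\epsilon>0$, and $q\ge1/\epsilon$ is fixed.

(2) Severely ill-posed case: $\Risk_n$ has the order of $\delta_n$ or of a regular slow rate, and $q=1$.
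\end{theorem}

\section{More on the relaxed condition: two examples}

\subsection{Circular convolution of non-periodic functions}

Let $X$ and $W$ be uniform on $[0,1]$, and let $K$ be circular convolution with a density whose Fourier coefficients have modulus $\asymp(1+|j|)^{-a}$. Then $\ran K^*$ is the periodic Sobolev space of order $a$. Unless $a-1/2$ is an integer, this is the subspace of $H^a([0,1])$ on which the finitely many functionals $g\mapsto g^{(i)}(1)-g^{(i)}(0)$, $0\le i<a-1/2$, vanish. These functionals play the role of $Z$. They are far from smooth, and they turn out to cost nothing.

\begin{proposition}\label{prop-circ}
Let $a>0$ and $r>1/2$, and let $\mathcal H$ be a centered ball in the non-periodic Sobolev space $H^r([0,1])$. Then $\Risk_n\asymp n^{-2r/(2r+2a+1)}$.
\end{proposition}

For $a\ge1/2$ and $r>\frac12+\frac1{4a}$ this improves on the rate in Subsection 6.1 of CR by a power of $n$. We give a direct proof, which includes half-integer $a$. It pairs a basis without boundary conditions with dual functions that vanish at the boundary, an idea found in Dahmen and Schneider (1998).

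\subsection{An additive first stage}

Costly null functions also arise without any special construction. Let $X=W+\varepsilon$ on $\R$, with $W$ and $\varepsilon$ independent. Suppose that their densities satisfy $f_W(w)\asymp e^{-\lambda|w|}$ and $f_\varepsilon(v)\lesssim e^{-b|v|}$, where $b>\lambda>0$. Suppose also that the characteristic function $\chi$ of $\varepsilon$ is rational, that $|\chi(y)|\asymp|y|^{-a}$ as $|y|\to\infty$, and that all zeros of $\chi$ are simple and non-real. Let $\eta$ be the distance of the set of zeros from the real axis, with $\eta=\infty$ if there are none.

The design is boundedly complete because $\chi$ has no real zero. However, each zero $\zeta$ with $|\operatorname{Im}\zeta|<\lambda/2$ gives an unbounded null function $e^{i\zeta x}$ in $L^2_X$. We treat this model directly, without a Hilbert scale.

\begin{proposition}\label{prop-add}
In this model let $r\ge1$ be an integer and $\mathcal H=\{h\in C^r(\R):\max_{j\le r}\norm{h^{(j)}}_\infty\le R\}$. Then
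\[ \Risk_n\asymp n^{-2r/(2r+2a+1)}+n^{-2\eta/\lambda}. \]
\end{proposition}

For example, take $\lambda<1$ and the symmetric unimodal density $f_\varepsilon(v)\propto(1+\beta v^2)e^{-|v|}$ with $0<\beta<8/9$. Then
\[ \chi(y)\propto\frac{(1+y^2)^2+2\beta(1-3y^2)}{(1+y^2)^3},\qquad \eta^2=\frac{\sqrt{1+2\beta}+1-3\beta}{2}. \]
Throughout this family $a=2$ and $h$ is identified, yet the minimax exponent tends to zero as $\beta\uparrow8/9$.

\section{Perspectives}

Under the relaxed link condition, the singular values of $K$ no longer determine the minimax rate. What matters in addition is the regularity of finitely many generalized null functions. Completeness limits that regularity effectively when there is one such function, but not when there are two.

We have not shown that the restriction on $\Risk_n$ in Theorem \ref{thm-iv}(1) is necessary, nor settled Theorem \ref{thm-main}(ii) for $a\le d/2$. Boundary conditions in dimension $d\ge2$ produce defects that grow with the sieve dimension, and an analogue of \eqref{eq-Delta} for them would be of interest.

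\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\Pi_m$ for truncation to the first $m$ coordinates and put $J=\#\{k:\nu_k\le N_n\}$. Integrals over $\T^d$ refer to the uniform probability measure.

\begin{proof}[Proof of Lemma \ref{lem-null}]
The operator $\Phi$ is injective with dense range. Assumption \ref{a-link} therefore says that $K=T\Phi$ for a unique operator $T$ with $\norm T\le M$. Then $\ran K^*=\Phi\ran T^*\subseteq\ran\Phi$.

Under Assumption \ref{a-relax} we have $\ran\Phi=\ran K^*+(L\cap\ran\Phi)$, so $\ran T^*$ has codimension at most $\dim L$. The range of a bounded operator is closed if it has finite codimension. Hence $\dim\ker T\le\dim L$ and, by the closed range theorem, $T$ is bounded below by some $c>0$ on $(\ker T)^\perp$. With $P$ the orthogonal projection onto $\ker T$, this reads
\begin{equation}\label{eq-T}
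c\norm{(I-P)f}_X\le\norm{Tf}_W\le M\norm{(I-P)f}_X .
\end{equation}
Taking $f=\Phi h$ gives \eqref{eq-dist} with $Z=\{z:\Phi z\in\ker T\}$.

Conversely, \eqref{eq-dist} implies Assumption \ref{a-link}. By density it also implies \eqref{eq-T}, with $P$ the projection onto $\Phi Z$. Thus $\Phi Z=\ker T$, which gives uniqueness, and $\ran T^*=(\ker T)^\perp$. So Assumption \ref{a-relax} holds with $L=\Phi\ker T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lb}]
The Kullback--Leibler divergence between the NPIR laws of $h$ and $h'$ is $n\norm{K(h-h')}_W^2/2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) thus gives the following. If $f_1,\dots,f_m$ are orthogonal in $L^2_X$, all sums $\sum\pm f_k$ lie in $\mathcal H$, and $n\norm{Kf_k}_W^2\le C_0$ for each $k$, then
\begin{equation}\label{eq-assouad}
\Risk_n\ge c_0\sum_k\norm{f_k}_X^2,\qquad c_0=c_0(C_0)>0 .
\end{equation}

Let $m\ge0$ be the largest integer with $\sum_{k\le m}\nu_k^{2r}/(n\phi_k)\le1$. Put $\gamma_k^2=1/(n\phi_k)$ for $k\le m$, and choose $\gamma_{m+1}^2\le1/(n\phi_{m+1})$ so that $\sum_{k\le m+1}\nu_k^{2r}\gamma_k^2=1$. Then $\sum\gamma_k^2$ is at least $\nu_{m+1}^{-2r}$ and at least $\sum_{k\le m}1/(n\phi_k)$, hence at least $\delta_n/2$. Apply \eqref{eq-assouad} with $f_k=R\gamma_ku_k$ and $C_0=M^2R^2$.

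Next let $z$ attain the maximum in \eqref{eq-Delta}, and put $f=R\,Q_n(z)^{-1/2}\Pi_Jz$. Then $\norm f_r\le R$ and $\norm f_X^2=R^2\Delta_n$. By \eqref{eq-dist},
\[ n\norm{Kf}_W^2\le M^2R^2Q_n(z)^{-1}\sum_{k>J}n\phi_kz_k^2\le M^2R^2 . \]
Apply \eqref{eq-assouad} to the single function $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ub}]
Let $\mathcal B=\{h:R^{-2}\norm h_r^2+n\norm{Kh}_W^2\le1\}$. We first bound its radius in $L^2_X$. By \eqref{eq-dist}, each $h\in\mathcal B$ can be written as $h=z+e$ with $z\in Z$ and $n\norm e_\phi^2\le c^{-2}$. Then $Q_n(z)^{1/2}\le Q_n(h)^{1/2}+Q_n(e)^{1/2}\le R+1/c$. Splitting $h=\Pi_Jz+\Pi_Je+(I-\Pi_J)h$ gives
\[ \norm h_X\le(R+1/c)\Delta_n^{1/2}+c^{-1}(n\phi_J)^{-1/2}+R\nu_{J+1}^{-r}, \]
where the middle term is absent if $J=0$. Distinguishing $m<k$ from $m\ge k$ in the definition of $\delta_n$ shows that $\delta_n\ge\min\{\nu_k^{-2r},(n\phi_k)^{-1}\}$ for every $k$. Using this for $k=J$ and $k=J+1$, we get
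\begin{equation}\label{eq-mod}
\sup_{h\in\mathcal B}\norm h_X^2\le C(\delta_n+\Delta_n).
\end{equation}

Let $m$ attain $\delta_n$. By \eqref{eq-T}, the pseudo-inverse $T^+$ satisfies $\norm{T^+}\le1/c$ and $T^+T=I-P$. Therefore
\[ \Pi_m=AK+F,\qquad A=\Phi^{-1}\Pi_mT^+,\qquad F=\Phi^{-1}\Pi_mP\Phi . \]
Here $\norm A_{HS}^2\le c^{-2}\sum_{k\le m}\phi_k^{-1}\le c^{-2}n\delta_n$, and $F$ has rank at most $\ell$. For $h\in\mathcal B$, \eqref{eq-mod} gives
\[ \norm{Fh}_X\le\norm h_X+n^{-1/2}\norm A_{HS}\le\Omega,\qquad \Omega^2=C'(\delta_n+\Delta_n). \]

Write $Fh=\sum_iF_i(h)e_i$, where $(e_i)$ is an orthonormal basis of $\ran F$. Each $F_i$, viewed as a functional of the pair $(R^{-1}B^rh,\sqrt n\,Kh)\in L^2_X\oplus L^2_W$, has norm at most $\Omega$. By the Riesz theorem there are $g_i$ and $v_i$ such that, whenever $\norm h_r<\infty$,
\[ F_i(h)=\langle R^{-1}B^rh,g_i\rangle_X+\langle Kh,v_i\rangle_W,\qquad\norm{g_i}_X^2+n^{-1}\norm{v_i}_W^2\le\Omega^2 . \]
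Set $S=A+\sum_i\langle\,\cdot\,,v_i\rangle_W\,e_i$. For $h\in H^r_R$,
\[ \norm{SKh-h}_X\le R\nu_{m+1}^{-r}+\sqrt\ell\,\Omega,\qquad\norm S_{HS}\le\norm A_{HS}+\sqrt{\ell n}\,\Omega . \]
This proves \eqref{eq-S}. The estimator $\hat h_S$ has mean $SKh$ and integrated variance at most $(1+\norm{Kh}_\infty^2)\norm S_{HS}^2/n$. Together with Theorem \ref{thm-lb} this gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Rescale $t$ so that $t(1)=1/2$, and put $t_j=t(2^j)$ and $b_j=4^{-jr}t_j$. Since $\delta_n\gtrsim N_n^{-2r}$, Definition \ref{def-slow} gives
\begin{equation}\label{eq-adm}
t_0=1/2,\qquad t_j\uparrow\infty,\qquad b_j\downarrow0 .
\end{equation}
Let $n_j$ be the least $n$ with $N_n\ge2^j$. Because $1\le(N_{n+1}/N_n)^{2r}\le(n+1)/n$, we have $2^j\le N_{n_j}<2^{j+1}$ for large $j$.

\emph{Step 1: proof of (i).} Let $z$ span $Z$, and suppose that $\liminf t(N_n)\Risk_n>0$. Theorem \ref{thm-ub} and $t(N_n)\delta_n\to0$ give $\Delta_{n_j}\gtrsim1/t_j$ for large $j$. Put $E_j=\sum_{\nu_k\le N_{n_j}}z_k^2$. For large $j$,
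\[ 4^{(j-1)r}(E_j-E_{j-1})\le Q_{n_j}(z)=E_j/\Delta_{n_j},\qquad\text{so}\qquad E_j-E_{j-1}\le Cb_jE_j . \]
Convergence of \eqref{eq-test} implies $\sum b_j<\infty$: for $p=2$ this is the same series, and for $p>2$ it gives $b_j\lesssim4^{-js_p}$. From $E_j\le E_{j-1}/(1-Cb_j)$ we conclude that $E_j$ is bounded. Thus $z\in L^2$, and the block $z^{(j)}$ of $z$ with $N_{n_{j-1}}<\nu_k\le N_{n_j}$ satisfies $\norm{z^{(j)}}_2^2\lesssim b_j$. Consequently
\begin{equation}\label{eq-besov}
\sum_j\big(2^{js_p}\norm{z^{(j)}}_2\big)^{\bar p}<\infty .
\end{equation}

This implies $z\in L^p$ by a classical Besov embedding, whose proof we recall. Let $\ell^s_q$ be the space of sequences $(f_j)$ in $L^2$ with $(2^{js}\norm{f_j}_2)\in\ell_q$. Consider the map that projects each $f_j$ onto block $j$ and sums the results. It is bounded from $\ell_2^0$ to $L^2$. It is also bounded from $\ell_1^{d/2}$ to $L^\infty$, because block $j$ contains $O(2^{jd})$ frequencies. This settles $p=2$ and $p=\infty$. For $2<p<\infty$ and $\theta=1-2/p$, use the real interpolation identities $(\ell^0_2,\ell_1^{d/2})_{\theta,p}=\ell_p^{s_p}$ and $(L^2,L^\infty)_{\theta,p}=L^p$ (Bergh and L\"ofstr\"om (1976), Chapter 5).

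Now $0\ne z\in L^p$ and $Kz=0$, contradicting $L^p$-completeness.

\emph{Step 2: a design with prescribed $Z$.} Let $Z$ be a finite-dimensional space of real trigonometric series without constant term, such that every $\Phi z$, $z\in Z$, has absolutely summable coefficients. Let $g_1,\dots,g_\ell$ be an orthonormal basis of $\Phi Z$, and let $P$ be the projection onto $\Phi Z$. Let $G$ be the convolution kernel of $\Phi$ minus its mean. In case (2), $G$ is bounded. In case (1), $G$ is integrable and $G\ge-1$, because $(I-\nabla^2)^{-a/2}$ is a gamma mixture of heat operators. Hence, for small $\epsilon>0$,
\[ f(x,w)=1+\epsilon\Big(G(x-w)-\sum_ig_i(w)(\Phi g_i)(x)\Big) \]
is a density on $\T^d\times\T^d$ that is at least $1/2$ and has uniform marginals. Its operator is
\[ Kh=\textstyle\int h+\epsilon(I-P)\Phi\big(h-\int h\big), \]
which satisfies \eqref{eq-dist} with the given $Z$.

Suppose that $g\in L^1$ and $\E[g(X)\,|\,W]=0$. Integrating over $w$ gives $\int g=0$. Then $G*g\in\Phi Z$, so the Fourier series of $g$ belongs to $Z$. For $1\le p\le\infty$, the design is therefore $L^p$-complete provided that no nonzero element of $Z$ is the Fourier series of an $L^p$ function.

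\emph{Step 3: a null function with prescribed rate.} Let $(t_j)$ be any sequence satisfying \eqref{eq-adm}. Define $\zeta_j\ge0$ and, anew, $E_j$ by $E_0=\zeta_0=1$ and
\[ \zeta_j^2=E_{j-1}\frac{t_j-t_{j-1}}{4^{jr}-t_j},\qquad E_j=E_{j-1}+\zeta_j^2 . \]
Then $4^{jr}\zeta_j^2=E_jt_j-E_{j-1}t_{j-1}$ for $j\ge1$. Hence
\begin{equation}\label{eq-zeta}
\sum_{i\le j}4^{ir}\zeta_i^2=E_jt_j+\tfrac12,\qquad 4^{-jr}(t_j-t_{j-1})\le\zeta_j^2\le2b_jE_{j-1}.
\end{equation}
In particular $E_j/E_{j-1}\to1$, and so $\zeta_j\le2^{o(j)}$.

Let $f_j$ be real trigonometric polynomials of unit $L^2$ norm whose frequencies $\xi\in\mathbb Z^d$ satisfy $2^j\le|\xi|<2^{j+1}$, that is, $2^j<\nu_k\le2^{j+1}$. Put $z=\sum_j\zeta_jf_j$. We claim that, for large $n$,
\begin{equation}\label{eq-ratio}
\frac{\sum_{\nu_k\le N_n}z_k^2}{Q_n(z)}\asymp\frac1{t_j}\qquad\text{if }2^j\le N_n<2^{j+1}.
\end{equation}
The numerator lies between $E_{j-1}$ and $E_j$. By \eqref{eq-zeta} and $t_j\le4^rt_{j-1}$, the blocks $i<j$ contribute $\gtrsim E_jt_j$ to $Q_n(z)$, and the blocks $i\le j$ contribute $\lesssim E_jt_j$. In both cases (1) and (2) we have $\phi(x^{-2})/\phi(N^{-2})\le(N/x)^a$ for $x\ge N\ge1$. So the remaining blocks contribute at most
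\[ \sum_{i>j}n\phi(4^{-i})\zeta_i^2\lesssim4^{jr}b_j\sum_{i>j}2^{-a(i-j)}E_{i-1}\lesssim t_jE_j . \]
This proves \eqref{eq-ratio}.

With $t_{-1}=0$, the lower bound on $\zeta_i^2$ in \eqref{eq-zeta} gives
\[ 4^{-j(r-s_p)}t_j\le\sum_{i\le j}4^{-(j-i)(r-s_p)}\,4^{is_p}\zeta_i^2 . \]
Here $r>s_p$, and convolution with a decaying geometric sequence is bounded on $\ell_{\bar p/2}$, also when $\bar p=1$. Therefore
\begin{equation}\label{eq-div}
\text{divergence of \eqref{eq-test} implies}\quad\sum_j(2^{js_p}\zeta_j)^{\bar p}=\infty .
\end{equation}

\emph{Step 4: proof of (ii).} In Step 3 let $f_j$ be the normalized sum of all $e^{i\xi\cdot x}$ with $2^j\le|\xi|<2^{j+1}$. The coefficients of $\Phi z$ have absolute sum $\lesssim\sum_j\phi(4^{-j})^{1/2}2^{jd/2}\zeta_j$. This is finite in case (2), and in case (1) because $a>d/2$. Step 2 gives a design with $Z=\operatorname{span}\{z\}$. By Theorem \ref{thm-ub} and \eqref{eq-ratio}, its risk is $\Risk_n\asymp1/t(N_n)$.

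It remains to show that $z\notin L^p$. The Fourier coefficients $\hat z(\xi)$ are nonnegative. If $z$ were bounded, its Fej\'er means at the origin would be bounded. This would give $\sum_j2^{jd/2}\zeta_j\asymp\sum_\xi\hat z(\xi)<\infty$, contradicting \eqref{eq-div} for $p=\infty$.

For $p<\infty$, take a nonnegative $\psi\in C_c^\infty(\R^d\setminus\{0\})$ that equals one on $\{1\le|y|\le2\}$, and put $\Gamma_j(g)=\sum_\xi\psi(2^{-j}\xi)\hat g(\xi)$. Poisson summation gives $\sup_j|\Gamma_j(g)|\lesssim\norm g_\infty$, and the Cauchy--Schwarz inequality gives $\sum_j2^{-jd}|\Gamma_j(g)|^2\lesssim\norm g_2^2$. By the Riesz--Thorin theorem,
\[ \sum_j2^{-jd}|\Gamma_j(g)|^p\lesssim\norm g_p^p . \]
Since $\Gamma_j(z)\gtrsim2^{jd/2}\zeta_j$, the assumption $z\in L^p$ would again contradict \eqref{eq-div}.

\emph{Step 5: proof of (iii).} We construct sequences $t'$ and $t''$ that satisfy \eqref{eq-adm} and
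\begin{equation}\label{eq-split}
\min\{t'_j,t''_j\}=t_j,\qquad\sum_j4^{-jr}t'_j=\sum_j4^{-jr}t''_j=\infty .
\end{equation}
Suppose that both are defined up to an index $j_0$ at which they equal $t_{j_0}$; initially $j_0=0$. Let $j_1=j_0+\lceil1/b_{j_0}\rceil$, and put $t'_j=4^{jr}b_{j_0}\ge t_j$ for $j_0<j\le j_1$. These terms add at least one to the first series. Let $j_2$ be the first index after $j_1$ with $t_{j_2}\ge t'_{j_1}$, and put $t'_j=\max\{t'_{j_1},t_j\}$ for $j_1<j\le j_2$. Put $t''_j=t_j$ for $j_0<j\le j_2$. Restart at $j_2$ with the roles of $t'$ and $t''$ exchanged. The monotonicity required in \eqref{eq-adm} is preserved, and the limits hold because each sequence agrees with $t$ infinitely often.

Apply Step 3 to $t'$ with $f_j=\sqrt2\cos(2^jx_1)$, and to $t''$ with $f_j=\sqrt2\sin(2^jx_1)$. Call the results $z'$ and $z''$. The coefficients of $\Phi z'$ and $\Phi z''$ are absolutely summable for every $a>0$, so Step 2 applies to $Z=\operatorname{span}\{z',z''\}$. The two series involve disjoint basis functions. Hence $\Delta_n$ is the larger of their two ratios in \eqref{eq-ratio}, which is of order $1/t(N_n)$ by \eqref{eq-split}. Theorem \ref{thm-ub} gives $\Risk_n\asymp1/t(N_n)$.

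By \eqref{eq-split} and \eqref{eq-div} with $p=2$, no nonzero element of $Z$ is square summable. A lacunary series that is the Fourier series of an integrable function has square summable coefficients (Zygmund (1959), Chapter V). So the design is complete.

Finally, $Z=\operatorname{span}\{z'\}$ gives a complete design with defect one and $\Risk_{n_j}\gtrsim1/t_j'$, where $t'_j=t_j$ infinitely often.

In all these designs, $\zeta_j\le2^{o(j)}$ gives $\norm{(I-P_D)g_i}_2\lesssim D^{-a_1}$ for every $a_1<a$. This proves the remark after Assumption \ref{a-iv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-iv}]
We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). If $A_i$ are independent centered $m\times m$ matrices with $\norm{A_i}\le b$, and $v$ bounds the norms of $\sum\E A_iA_i^*$ and $\sum\E A_i^*A_i$, then
\[ \Pr\Big(\Big\lVert\sum A_i\Big\rVert\ge x\Big)\le2m\exp\Big(-\frac{x^2}{2v+2bx/3}\Big). \]
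For the centered summands of $\hat K$ we have $m\asymp D^d$, $b\lesssim m$ and $v\lesssim nm$, because the basis is bounded and orthonormal under both marginals. Also $\sqrt{m/n}\asymp D^{-a_1}$, and $\norm{K-P_DKP_D}\lesssim D^{-a_1}$ by Assumptions \ref{a-link} and \ref{a-iv}. Hence $\norm{\hat K-K}\le\kappa$ with probability tending to one. We condition on fold $0$ and assume this event. Then also $\norm{\hat K-P_DK}\le\kappa$, and the $S_i$ and $\lambda_i=\Lambda_i(S_i)$ are fixed.

Suppose that $g=h-\hat h_{i-1}$ satisfies $\norm g_X\le\rho_{i-1}$, as it does for $i=1$. Write $\hat y_i=P_DKg+e_i$. Given the earlier folds, $e_i$ is centered. Its covariance operator has norm $\lesssim1/n$, because $\E[(U+g(X))^2\,|\,W]$ is uniformly bounded. Projection onto $H^r_R$ does not increase the distance to $h$, so
\[ \norm{\hat h_i-h}_X\le\lambda_i+\norm{S_ie_i}_X,\qquad\E\norm{S_ie_i}_X^2\lesssim n^{-1}\norm{S_i}_{HS}^2\le\lambda_i^2 . \]
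By Chebyshev's inequality, $\norm{\hat h_i-h}_X\le\rho_i$ except with probability $O(\log^{-2}n)$. Induction over the $q$ steps gives $\norm{\hat h_q-h}_X=O_P(\lambda_q)$.

The function $\Lambda_i$ is continuous in the Hilbert--Schmidt norm, so $\lambda_i\le\Lambda_i(S)+1/n$ for every Hilbert--Schmidt operator $S$.

(1) Take $S$ from \eqref{eq-S}. By Theorem \ref{thm-lb},
\[ \lambda_i\le C\Risk_n^{1/2}\big(1+\sqrt n\,\kappa\rho_{i-1}\big). \]
The assumption on $\Risk_n$ gives $(n\Risk_n)^{1/2}\kappa\lesssim n^{-\epsilon}\log n$. With $\lambda_0=R$ we obtain, for large $n$, the recursion $\lambda_i\le C\Risk_n^{1/2}+n^{-\epsilon/2}\lambda_{i-1}$. Since $q\ge1/\epsilon$ and $\Risk_n\gtrsim1/n$, it follows that $\lambda_q\lesssim\Risk_n^{1/2}$.

(2) Take $S$ from \eqref{eq-S} for the sample size $n'=\lfloor\kappa^{-2}\rfloor\le n$. Then $\lambda_1\lesssim\Risk_{n'}^{1/2}$. Since $\log n'\asymp\log n$, we have $N_{n'}\asymp N_n$, and hence $\Risk_{n'}\asymp\Risk_n$.
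\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-circ}]
The class contains a periodic Sobolev ball, so Theorem \ref{thm-lb} in the trigonometric basis gives the lower bound.

Let $(\psi_i)$ be an orthonormal basis of the polynomials of degree less than $\lceil r\rceil$ on $[0,1]$, extended by zero. Multiplying suitable polynomials by a nonnegative bump function, we find $\tilde\psi_i\in C_c^\infty(0,1)$ biorthogonal to the $\psi_i$. For $0\le j<m$ put $\psi_{ij}(x)=\sqrt m\,\psi_i(mx-j)$, and define $\tilde\psi_{ij}$ in the same way. The map
\[ h\mapsto\sum_{i,j}\langle h,\tilde\psi_{ij}\rangle\psi_{ij} \]
acts separately on each cell, is bounded in $L^2$ uniformly in $m$, and reproduces polynomials of degree less than $\lceil r\rceil$. Such piecewise polynomials approximate $h$ in $L^2$ with error $\lesssim m^{-r}\norm h_{H^r}$ (Dupont and Scott (1980)). So the map has error $\lesssim m^{-r}$ on $\mathcal H$.

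Each $\tilde\psi_{ij}$ is smooth and periodic, with Sobolev norm of order $a$ at most $Cm^a$. Hence $\tilde\psi_{ij}=K^*v_{ij}$ with $\norm{v_{ij}}_W\lesssim m^a$. The sample mean of $Yv_{ij}(W)$ is unbiased for $\langle h,\tilde\psi_{ij}\rangle$. Its variance is $\lesssim m^{2a}/n$, because $\mathcal H$ is uniformly bounded. The risk is thus $\lesssim m^{-2r}+m^{2a+1}/n$, and we take $m\asymp n^{1/(2r+2a+1)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-add}]
Put $\gamma=2r/(2r+2a+1)$ and $w_n=\lambda^{-1}\log n$. Note that $a$ is a positive integer, that $f_X(x)\asymp e^{-\lambda|x|}$, and that $K$ is the convolution with multiplier $\chi$.

\emph{Upper bound.} Partial fractions write $1/\chi$ as a polynomial of degree $a$ plus the Fourier transform of a function $G$ with $|G(x)|\lesssim e^{-\eta|x|}$; if $\eta=\infty$ then $G=0$. Thus, for $h\in\mathcal H$ and $g=Kh$,
\[ h=\mathcal Dg+G*g \]
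in the sense of distributions, where $\mathcal D$ is a differential operator of order $a$ with constant coefficients. The function $\mathcal Dg=h-G*Kh$ lies in a fixed ball of $C^r(\R)$.

Let $\psi$ be a smooth compactly supported kernel of order $r$, and let $\psi_\tau=\tau^{-1}\psi(\cdot/\tau)$. For $|x|\le w_n$, estimate $\mathcal Dg(x)$ by the sample mean of
\[ Y\,(\mathcal D\psi_\tau)(x-W)/f_W(W),\qquad\tau=(e^{\lambda|x|}/n)^{1/(2r+2a+1)}\le1 . \]
The bias is $\lesssim\tau^r$ and the variance is $\lesssim\tau^{-2a-1}e^{\lambda|x|}/n$. For $|x|>w_n$ use the estimate zero. In both ranges the mean squared error is $\lesssim(e^{\lambda|x|}/n)^\gamma$. Its integral against $f_X$ is $\lesssim n^{-\gamma}$, because $\gamma<1$.

Estimate $G*g(x)$ by the sample mean of $Y\,G(x-W)\mathbf 1\{|W|\le w_n\}/f_W(W)$. Let $\eta'=\min\{\eta,\lambda\gamma/2\}<\lambda/2$. Since $|G(x-w)|\lesssim e^{\eta'|x|-\eta'|w|}$, the squared bias and the variance are both $\lesssim e^{2\eta'|x|}n^{-2\eta'/\lambda}$. Integrating against $f_X$ completes the upper bound.

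\emph{Lower bound.} Let $\vartheta$ be the $a$-th derivative of a nonzero function in $C_c^\infty(0,1)$. For $0\le j<m$ and small $c'>0$, put $f_j(x)=c'm^{-r}\vartheta(mx-j)$. Plancherel's theorem gives $\norm{Kf_j}_W^2\lesssim m^{-2r-2a-1}$. With $m\asymp n^{1/(2r+2a+1)}$, \eqref{eq-assouad} yields $\Risk_n\gtrsim n^{-\gamma}$.

For the other term we may assume $\eta<\lambda/2$. After a reflection if necessary, $\chi(y_0-i\eta)=0$ for some real $y_0$. Then $z(x)=e^{\eta x}\cos(y_0x)$ satisfies $Kz=0$. Let $\omega$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For small $c'>0$ the function
\[ f(x)=c'e^{-\eta w_n}z(x)\,\omega(x-w_n) \]
lies in $\mathcal H$, and $\norm f_X^2\gtrsim e^{-2\eta w_n}=n^{-2\eta/\lambda}$. For $w\le w_n$, the identity $Kz=0$ gives
\[ |Kf(w)|\lesssim\int_{w_n-w}^\infty e^{\eta(w+v-w_n)}e^{-bv}\,dv\lesssim e^{-b(w_n-w)} . \]
For $w>w_n$ we have $|Kf(w)|\le R$. Hence $\norm{Kf}_W^2\lesssim e^{-\lambda w_n}=1/n$, and \eqref{eq-assouad} applied to $f$ gives $\Risk_n\gtrsim n^{-2\eta/\lambda}$.
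\end{proof}

\end{document}
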